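# RANDOMIZED LOWER BOUNDS FOR PRESCRIBED SPECTRA AND INERTIA WITH APPLICATIONS TO SADDLE-POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many solvers for a symmetric indefinite system $Kz=d$ first turn it into a positive definite one. We ask how much this, or any other adaptive and randomized use of products with $K$, can gain in exact arithmetic. Fix any nonsingular spectrum for a complex Hermitian matrix, or one with even multiplicities for a real symmetric matrix. If the classical eigenvalue bound for MINRES calls for $j$ steps to reach a relative residual $\varepsilon\le 1/(2j)$, we show that every algorithm needs at least $j/2-1$ products in the worst case over eigenvectors and right-hand sides. The proof rests on an exact identity: for random eigenvectors, the behavior of an algorithm depends polynomially on an eigenvalue that is *omitted* from the matrix. We then determine, up to absolute constants, the complexity of real symmetric systems of order $N$ with condition number at most $\kappa$ and $m\le N/2$ negative eigenvalues. For $\kappa\ge2$, $\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$, it is $\min\{N,\kappa L,\sqrt\kappa L+\sqrt{m\kappa L}\}$. If the matrix is presented in saddle-point form with $m$ constraints, the term $\sqrt{m\kappa L}$ is replaced by $m$.

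**Key words.** saddle-point problems, MINRES, randomized algorithms, matrix-vector complexity, inertia

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

Constrained optimization and mixed finite element methods both lead to linear systems

$$Kz\equiv\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}z=d, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and $C\in\mathbb R^{m\times m}$ is symmetric positive semidefinite. Under the usual second-order and regularity conditions, $K$ is nonsingular with exactly $m$ negative eigenvalues, although $A$ may be indefinite. For condition number $\kappa$, the standard iteration bound for MINRES [16] is proportional to $\kappa$, while that for conjugate gradients (CG) on a definite system is proportional to $\sqrt\kappa$. Much work has therefore gone into removing the indefiniteness; see Bramble and Pasciak [4] and the recent assessment [12]. Dollar, Gould, Stoll, and Wathen [9] observed that many such methods amount to solving

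$$(\sigma K+KWK)z=(\sigma I+KW)d \tag{2}$$

for a scalar $\sigma$ and a symmetric matrix $W$, and they compared methods through their eigenvalues.

This raises two questions. Do the eigenvalues describe the difficulty of the problem, or only the speed of one family of methods? And how much of the cost of indefiniteness can be removed? An answer has to allow $W$ to be learned from $K$, for example by deflation, probing, or randomized low-rank approximation.

For deterministic algorithms on orthogonally invariant classes, Chou [7] and Nemirovsky [15] showed that Krylov methods are optimal to within about a factor of two. Their arguments construct the matrix in response to the algorithm and do not apply when it is randomized. For randomized algorithms, lower bounds were obtained from deformed Wigner matrices for eigenvector computations [18] and from Wishart matrices for linear systems [5]. Chewi et al. [6] reduce $k$ adaptive products to order $k^2$ block Krylov products when the dimension exceeds $k^2$. The closest result is that of Dereziński, Epperly, and Meyer [8]. They prove lower bounds of order $\kappa\log(1/\varepsilon)$ for general systems and $\sqrt\kappa\log(1/\varepsilon)$ for definite ones when the dimension is unrestricted. We know of no earlier randomized bound that matches MINRES for a general prescribed spectrum.

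In this paper we prove such a bound, with the same factor of two as in the deterministic theory (Theorem 4.1). It holds for all nonsingular complex Hermitian spectra and for real symmetric spectra with even multiplicities, once $\varepsilon$ is at most half the reciprocal of the iteration count. The algorithm may know the eigenvalues in advance.

We then answer the second question. Let $\kappa\ge2$, $\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$. Real symmetric systems of order $N$ with $m\le N/2$ negative eigenvalues require

$$\min\{N,\ \kappa L,\ \sqrt\kappa L+\sqrt{m\kappa L}\} \tag{3}$$

products, up to absolute constants (Theorem 4.6). The upper bound comes from a polynomial choice of $W$ in (2). If the system is presented in the form (1), the answer is instead

$$\min\{N,\ \kappa L,\ \sqrt\kappa L+m\}, \tag{4}$$

and the improvement comes from constraint preconditioning (Theorem 4.7). Throughout, arithmetic is exact, norms are Euclidean, and only products with $K$ are counted.

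## 2. Framework

A *$k$-product algorithm* receives $d$ and an independent random seed. For $i=1,\dots,k$ it chooses $v_i$ as a Borel function of the seed, $d$, and $w_1,\dots,w_{i-1}$, and obtains $w_i=Kv_i$. It then returns a vector $\hat z$, again a Borel function of what it has seen. These functions are defined everywhere, so the algorithm may also be run on singular matrices. Vectors are real when $K$ is real symmetric and complex when $K$ is complex Hermitian. Examples include

- MINRES and block Krylov methods with any starting vectors;
- CG applied to (2), where $\sigma$ and $W$ are computed in any way from earlier products;
- CG in a nonstandard inner product whose action is computed from products with $K$.

The algorithm *solves a class $\mathcal K$ to tolerance $\varepsilon\in(0,1)$* if

$$\Pr\big(\|d-K\hat z\|\le\varepsilon\|d\|\big)\ge\tfrac12\qquad\text{for all }K\in\mathcal K\text{ and all }d .$$

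The least $k$ for which this is possible is $\operatorname{comp}(\mathcal K,\varepsilon)$. A positive definite preconditioner $P$ that is given in advance is accommodated by considering $P^{-1/2}KP^{-1/2}$.

For a compact set $E\subset\mathbb R\setminus\{0\}$, let

$$\eta_j(E)=\min\Big\{\max_{x\in E}|p(x)|:\ \deg p\le j,\ p(0)=1\Big\},$$

and let $\operatorname{it}(E,\varepsilon)$ be the least $j$ with $\eta_j(E)\le\varepsilon$. If $E$ contains the spectrum, MINRES needs at most $\operatorname{it}(E,\varepsilon)$ products. The Chebyshev polynomials $T_j$ give

$$\varrho^{\,j}\le\eta_j([1/\kappa,1])\le2e^{-2j/\sqrt\kappa},\qquad\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{5}$$

We will also use the Fejér polynomial $F_h(x)=(1-T_h(1-2x))/(2h^2x)$, which satisfies

$$\deg F_h=h-1,\qquad F_h(0)=1,\qquad 0\le xF_h(x)\le h^{-2}\quad(0\le x\le1). \tag{6}$$

Two simple reductions are needed. First, an algorithm for all matrices $K_1\oplus K_2$ with $K_1\in\mathcal K_1$ and $K_2$ fixed yields one for $\mathcal K_1$ with the same cost and tolerance, by padding $d$ with zeros. We call this *restriction*. The second is iterative refinement.

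LEMMA 2.1. *For each integer $r\ge1$,*

$$\operatorname{comp}(\mathcal K,\varepsilon^r)\le(2r-1)\big(\operatorname{comp}(\mathcal K,\varepsilon)+1\big).$$

*Proof.* Run the algorithm $2r-1$ times on the current residual, with fresh seeds. Use one more product in each round to compute the new residual, and keep the correction only if it meets the tolerance. Each round succeeds with conditional probability at least $1/2$. Hence at least $r$ rounds succeed with probability at least $1/2$. □

## 3. Reduction of randomized algorithms to polynomials

The output of an algorithm need not be a polynomial in $K$. In this section we show that polynomials nevertheless appear once the eigenvectors are random. The strategy of turning an algorithm into a polynomial by symmetrization is that of the polynomial method in query complexity [3]. Here the variable is an omitted eigenvalue.

We first dispose of adaptivity. Let $\mathbb H$ be the space of real symmetric or complex Hermitian matrices of order $N$.

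LEMMA 3.1. *Let $\mu$ be a finite signed Borel measure on pairs $(a,S)\in\mathbb R^r\times\mathbb H$. Suppose that its image under $(a,S)\mapsto(a,SV)$ is zero for every fixed $N\times k$ matrix $V$. Then, for any Borel maps $v_i$, its image under*

$$(a,S)\mapsto(a,w_1,\dots,w_k),\qquad w_i=S\,v_i(a,w_1,\dots,w_{i-1}), \tag{7}$$

*is also zero.*

*Proof.* Let $\chi$ be a bounded continuous function of $(a,w_1,\dots,w_k)$.

Suppose first that each $v_i$ takes countably many values. The set on which the chosen vectors are the columns of $V=[v^1,\dots,v^k]$ is

$$\{(a,S):\ v_i(a,Sv^1,\dots,Sv^{i-1})=v^i\ \text{ for all } i\}.$$

Membership of this set depends only on $(a,SV)$, and on it the map (7) equals $(a,SV)$. Thus $\chi$ integrates to zero over it. Countably many such sets partition the space, so $\int\chi\,d\mu=0$.

Next let the $v_i$ be continuous, and round their values to a grid of width $\delta$. By induction on $i$, the resulting vectors $w_i$ converge pointwise to the original ones as $\delta\to0$. Dominated convergence gives $\int\chi\,d\mu=0$, so the image measure is zero.

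Finally let the $v_i$ be Borel, and let $\mu_i$ be the image of $|\mu|$ under the map to $(a,w_1,\dots,w_{i-1})$. By the theorems of Lusin and Tietze, $v_i$ agrees with a continuous map outside a set of $\mu_i$-measure at most $\delta$. The two versions of (7) then agree outside a set of $|\mu|$-measure at most $k\delta$. The image of $\mu$ therefore has total variation at most $2k\delta$, and $\delta$ is arbitrary. □

We build random systems from *cells*. A cell $(x,\tau)$, with $x\in\mathbb R$ and $\tau\ge0$, consists of one complex coordinate in the Hermitian case and two real coordinates in the real case. On these coordinates a diagonal matrix $\Lambda$ equals $x$, and a vector $\beta$ has independent centered Gaussian entries of variance $\tau$ (circularly symmetric in the complex case). A list of cells defines the system

$$K=Q\Lambda Q^*,\qquad d=Q\beta, \tag{8}$$

where $Q$ is an independent Haar-distributed unitary or orthogonal matrix.

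THEOREM 3.2. *Let $(x_0,\tau_0),\dots,(x_t,\tau_t)$ be cells, and let $\Pr_j$ refer to the system (8) formed from all of them except the $j$th. Let $\mathcal E$ be an event determined by the seed, the right-hand side, and the products seen by a $k$-product algorithm. Then there are real polynomials $p_0$ and $p_1$ of degree at most $2k$ such that*

$$\Pr\nolimits_j(\mathcal E)=p_0(x_j)+\tau_j\,p_1(x_j),\qquad j=0,\dots,t. \tag{9}$$

*Proof.* Let $c\in\mathbb R^{t+1}$ be orthogonal to every vector of the form on the right of (9). It suffices to show that $\sum_jc_j\Pr_j(\mathcal E)=0$, and we may fix the seed.

Let $G$ be a square matrix with independent standard Gaussian columns $g_l$, independent of $\beta$, and put

$$M=GG^*,\qquad f=G\beta,\qquad S=G\Lambda G^* .$$

The matrix $Q=M^{-1/2}G$ is Haar distributed, since its law is invariant under right multiplication. With this choice in (8),

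$$d=M^{-1/2}f,\qquad Kv=M^{-1/2}S\,(M^{-1/2}v).$$

The algorithm can therefore be simulated from $a=(M,f)$ and $k$ adaptive products with $S$. Let $\mu_j$ be the law of $(a,S)$ when the $j$th cell is omitted. By Lemma 3.1, it is enough to show that the image of $\sum_jc_j\mu_j$ under $(a,S)\mapsto(a,SV)$ has zero Fourier transform for each fixed $V$.

Consider the real case. Every linear functional of $(M,f,SV)$ has the form

$$\ell=\tfrac12\operatorname{tr}(Y_0M)+y^Tf+\tfrac12\operatorname{tr}(Y_1S)=\sum_l\Big(\tfrac12g_l^T(Y_0+\Lambda_{ll}Y_1)g_l+\beta_l\,y^Tg_l\Big),$$

where $Y_0$ is symmetric and $Y_1=VZ^T+ZV^T$ for some $Z$. Set

$$\Gamma(x)=I-\mathrm iY_0-\mathrm ixY_1 .$$

This matrix is nonsingular for real $x$. Since $\operatorname{rank}Y_1\le2k$, *all of its minors are polynomials in $x$ of degree at most $2k$.* For a standard Gaussian vector $g$ and real $b$, diagonalizing $Y_0+xY_1$ gives

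$$\mathbb E\exp\Big(\tfrac{\mathrm i}2g^T(Y_0+xY_1)g+\mathrm ib\,y^Tg\Big)=\frac{\exp\big(-\tfrac12b^2\,y^T\Gamma(x)^{-1}y\big)}{\sqrt{\det\Gamma(x)}}. \tag{10}$$

A cell $(x,\tau)$ contributes two such factors, with coefficients $b_1$ and $b_2$. The variable $(b_1^2+b_2^2)/2$ is exponential with mean $\tau$, and $\operatorname{Re}y^T\Gamma(x)^{-1}y\ge0$. Averaging over it, we find that the cell contributes $1/\psi(x,\tau)$ to $\mathbb E e^{\mathrm i\ell}$, where

$$\psi(x,\tau)=\det\Gamma(x)+\tau\,y^*\operatorname{adj}\Gamma(x)\,y .$$

In the complex case take $\ell=\operatorname{tr}(Y_0M)+2\operatorname{Re}y^*f+\operatorname{tr}(Y_1S)$, with $Y_0$ Hermitian and $Y_1=VZ^*+ZV^*$. A single column then contributes $\exp(-|b|^2y^*\Gamma(x)^{-1}y)/\det\Gamma(x)$, and averaging over $b$ again gives $1/\psi(x,\tau)$.

In both cases the cells are independent, so

$$\mathbb E_je^{\mathrm i\ell}=\psi(x_j,\tau_j)\prod_{l=0}^t\psi(x_l,\tau_l)^{-1}.$$

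The product does not depend on $j$, and $\sum_jc_j\psi(x_j,\tau_j)=0$ by the choice of $c$. This completes the proof. □

For an event that depends on a single Rayleigh quotient, the underlying density is a B-spline, and the identity reduces to the classical knot-insertion relation; cf. [14]. There is a companion identity for the output itself.

THEOREM 3.3. *Let $x_1,\dots,x_t$ be real, let $\beta_1,\dots,\beta_t$ be real and nonzero, and let $\Lambda'$ be real and diagonal. Let $Q$ be Haar orthogonal with columns $u_l$, and let $\mathbb E_j$ refer to*

$$K=Q\Big(\operatorname{diag}(x_1,\dots,x_t)\oplus\bigoplus_{l\ne j}x_lI_2\oplus\Lambda'\Big)Q^T,\qquad d=\sum_{l=1}^t\beta_lu_l .$$

*If a $k$-product algorithm has $\mathbb E_j\|\hat z\|<\infty$ for each $j$, then there is a polynomial $q$ of degree at most $2k$ with*

$$\mathbb E_j[u_j^T\hat z]=\beta_j\,q(x_j),\qquad j=1,\dots,t.$$

*Proof.* Use the preceding construction with the fixed vector $\beta=(\beta_1,\dots,\beta_t,0,\dots,0)^T$. By (10), $\mathbb E_je^{\mathrm i\ell}=\Phi\det\Gamma(x_j)$ with $\Phi$ independent of $j$. Differentiating (10) with respect to $y$ for the column $g_j$ gives

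$$\mathbb E_j[g_je^{\mathrm i\ell}]=\mathrm i\beta_j\Gamma(x_j)^{-1}y\;\mathbb E_je^{\mathrm i\ell}=\mathrm i\beta_j\,\Phi\operatorname{adj}\Gamma(x_j)\,y .$$

Suppose that $\sum_jc_jp(x_j)=0$ whenever $\deg p\le2k$. Then $\sum_jc_j\beta_j^{-1}\mathbb E_j[g_je^{\mathrm i\ell}]=0$. Apply Lemma 3.1 to each coordinate of the vector measure $\sum_jc_j\beta_j^{-1}\mathbb E_j[g_j\mathbf 1_{(a,S)\in\,\cdot\,}]$. We obtain

$$\sum_jc_j\beta_j^{-1}\mathbb E_j[g_j^T\chi]=0$$

for every bounded Borel vector function $\chi$ of the information seen by the simulation. Take $\chi=M^{-1/2}\hat z$ where this vector has norm at most $R$, and $\chi=0$ elsewhere. Since $g_j^TM^{-1/2}=u_j^T$, dominated convergence as $R\to\infty$ gives $\sum_jc_j\beta_j^{-1}\mathbb E_j[u_j^T\hat z]=0$. The result follows by duality. □

## 4. Using the reduction

We now consider three kinds of information about the system: its eigenvalues, its right-hand side, and its inertia.

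### 4.1. Prescribed eigenvalues

We add zero to the list of eigenvalues. If zero is the one omitted, the algorithm succeeds. If any other is omitted, the system is inconsistent and success is unlikely. The probability of success is thus a good residual polynomial.

THEOREM 4.1. *Let $\mathcal K$ consist of all complex Hermitian matrices with prescribed nonzero eigenvalues and multiplicities, or of all real symmetric matrices with prescribed nonzero eigenvalues and even multiplicities. Let $E$ be the set of these eigenvalues. If a $k$-product algorithm solves $\mathcal K$ to tolerance $\varepsilon$, then*

$$\eta_{2k+2}(E)\le(4k+4)\,\varepsilon^2 . \tag{11}$$

*In particular, if $j=\operatorname{it}(E,\varepsilon)$ and $\varepsilon\le1/(2j)$, then*

$$j/2-1\le\operatorname{comp}(\mathcal K,\varepsilon)\le j .$$

*Proof.* Put $D=2k+2$ and assume that $\eta_D(E)>0$. The error of best uniform approximation from a real $D$-dimensional space on a compact set equals the error on some subset of at most $D+1$ points [17]. Hence there is a set $X=\{x_1,\dots,x_{D+1}\}\subseteq E$ with $\eta_D(X)=\eta_D(E)$. By restriction, we have an algorithm for the matrices with one cell at each point of $X$.

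Add the product $K\hat z$, and let $\mathcal E$ be the event $\|d-K\hat z\|\le\varepsilon\|d\|$. Apply Theorem 3.2 to the cells $(x_l,1)$, $0\le l\le D+1$, with $x_0=0$. It gives a polynomial $p$ of degree at most $D$ with $p(x_l)=\Pr_l(\mathcal E)$. By assumption, $p(0)\ge1/2$.

For $l\ge1$, the matrix has a zero cell, and no $\hat z$ can reduce the component of $d$ in that cell. The fraction of $\|d\|^2$ in one of $D+1$ equal cells has the Beta$(1,D)$ distribution. Therefore

$$0\le p(x_l)\le1-(1-\varepsilon^2)^D\le D\varepsilon^2 .$$

The polynomial $p/p(0)$ proves (11).

If $D<j$ and $\varepsilon\le1/(2j)$, then (11) gives $\eta_D(E)\le\varepsilon$, contradicting the definition of $j$. Hence $2k+2\ge j$. MINRES supplies the upper bound. □

For larger tolerances, let $r$ be the least positive integer with $\varepsilon^{2r-1}\le1/(2j)$. The same argument applied after Lemma 2.1 gives $j\le2(2r-1)(k+1)+2$. Thus $j$ exceeds $k+1$ by at most a factor $O(1+\log(2j)/\log(1/\varepsilon))$ for every $\varepsilon$.

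When only an inclusion set is prescribed, no assumption on multiplicities is needed.

COROLLARY 4.2. *Let $E\subset\mathbb R\setminus\{0\}$ be compact and nonempty, and let $\mathcal K$ consist of the real symmetric matrices of order $N$ with spectrum in $E$. Then*

- *(11) holds for every $k$-product algorithm that solves $\mathcal K$ to tolerance $\varepsilon$, provided that $N\ge4k+6$;*
- *if $j=\min\{N,\operatorname{it}(E,\varepsilon)\}$ and $\varepsilon\le1/(2j)$, then $(j-5)/4\le\operatorname{comp}(\mathcal K,\varepsilon)\le j$.*

*Proof.* The preceding proof uses $2(D+1)=4k+6$ coordinates, and the others may be filled with any point of $E$. If $4k+6\le j$, then (11) applies and yields the same contradiction as before. □

For example, (5) shows that on positive definite matrices of order at least $4k+6$ with spectrum in $[1/\kappa,1]$, no $k$-product algorithm achieves a tolerance below $\varrho^{\,k+1}/(2\sqrt{k+1})$. This is the CG rate with its exact base.

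### 4.2. Prescribed right-hand side

A comparison is also possible for each distribution of $d$ over the eigenspaces, and at every accuracy. Here we measure the mean-square residual and allow a logarithmic factor in the dimension.

THEOREM 4.3. *Let $x_1,\dots,x_t$ be distinct nonzero reals and let $\beta_1,\dots,\beta_t>0$. Put $h=\lceil\log_2(t+1)\rceil$ and let $N\ge(2h+1)t$. Consider the real symmetric systems of order $N$ whose distinct eigenvalues are the $x_l$ and whose right-hand side has norm $\beta_l$ in the $l$th eigenspace. Let $r_j$ be the MINRES residual norm after $j$ steps from zero, which is common to all of them. Then every $k$-product algorithm satisfies*

$$\mathbb E\|d-K\hat z\|^2\ge r_{2k+1}^2/4$$

*on at least one of these systems.*

*Proof.* For $\alpha\in\{0,\dots,h\}^t$, take $d=\sum_l\beta_lu_l$ and

$$K=Q\Big(\operatorname{diag}(x_1,\dots,x_t)\oplus\bigoplus_lx_lI_{2\alpha_l}\oplus x_1I\Big)Q^T,$$

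where $Q$ is Haar distributed and the last block brings the order to $N$. Set $R_l(\alpha)=\mathbb E\,(u_l^T(d-K\hat z))^2$. We may assume that the mean-square residual is finite for each $\alpha$.

If all entries of $\alpha$ are positive, Theorem 3.3 applies to the systems indexed by $\alpha-e_1,\dots,\alpha-e_t$, where $e_l$ is a coordinate vector. Jensen's inequality gives

$$\sum_lR_l(\alpha-e_l)\ge\sum_l\beta_l^2\big(1-x_lq(x_l)\big)^2\ge r_{2k+1}^2 .$$

Give $\alpha$ a probability $\omega(\alpha)$ proportional to $2^{\alpha_1+\dots+\alpha_t}$. Each entry is zero with probability $1/(2^{h+1}-1)<1/(2t)$, and $\omega(\alpha)=2\omega(\alpha-e_l)$ when $\alpha_l>0$. Hence

$$\tfrac12r_{2k+1}^2\le\sum_{\alpha>0}\omega(\alpha)\sum_lR_l(\alpha-e_l)\le2\sum_\alpha\omega(\alpha)\sum_lR_l(\alpha).$$

The last double sum is at most the mean-square residual averaged over $\alpha$ and $Q$. □

### 4.3. Prescribed inertia

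By a *rule of degree $D$* we mean real nodes $x_l\ne0$ and real weights $\nu_l$ such that $p(0)=\sum_l\nu_lp(x_l)$ whenever $\deg p\le D$. Unequal variances in Theorem 3.2 allow us to avoid the factor $k$ in (11).

LEMMA 4.4. *Take a rule of degree $2k+2$. Suppose that a $k$-product algorithm solves, to tolerance $\varepsilon$, the real symmetric matrices whose eigenvalues are the nodes, each repeated four times. Then*

$$\sum_l|\nu_l|^{1/2}\ge\frac1{3\varepsilon}.$$

*Proof.* By restriction we may discard nodes with zero weight. Let $\tau_l$ be proportional to $|\nu_l|^{1/2}$, with sum one. Apply Theorem 3.2 to the cells $(x_l,\tau_l)$ and $(x_l,0)$ for all $l$, together with one cell $(0,\tau_0)$, where $\tau_0>0$. Use the event $\|d-K\hat z\|\le2\varepsilon$, which is determined by $k+1$ products.

If $(0,\tau_0)$ is omitted, then $\mathbb E\|d\|^2=2$, so $\|d\|\le2$ with probability at least $1/2$. Thus $p_0(0)+\tau_0p_1(0)\ge1/4$.

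If any other cell is omitted, the event requires the component of $d$ in the zero cell to have norm at most $2\varepsilon$. This has probability $1-e^{-2\varepsilon^2/\tau_0}$. Both $p_0(x_l)$ and $p_0(x_l)+\tau_lp_1(x_l)$ therefore lie in $[0,2\varepsilon^2/\tau_0]$. Applying the rule to $p_0+\tau_0p_1$, we obtain

$$\frac14\le2\varepsilon^2\sum_l|\nu_l|\Big(\frac1{\tau_0}+\frac1{\tau_l}\Big).$$

Letting $\tau_0\to\infty$ gives $1\le8\varepsilon^2\big(\sum_l|\nu_l|^{1/2}\big)^2$. □

The rules that we need are constructed in Appendix A.

LEMMA 4.5. *Let $h$ and $s$ be positive integers.*

- (i) *If $0<a\le1/2$, there is a rule of degree $h$ with $2h$ nodes in $(a,1)$ and $\sum|\nu_l|^{1/2}\le10e^{3h\sqrt a}$.*
- (ii) *If $h\ge4$ and $4s^2\le\kappa$, there is a rule of degree $hs$ with $4hs$ nodes satisfying $1/\kappa\le|x_l|\le1$, at most $2h$ of them negative, and $\sum|\nu_l|^{1/2}\le15e^{6hs^2/\kappa}$.*

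From now on, $\kappa\ge2$, $0<\varepsilon\le1/2$, and $L=\log(1/\varepsilon)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants.

#### 4.3.1. No block partition

Let $\mathcal I(N,m,\kappa)$ be the class of real symmetric matrices of order $N$ with exactly $m$ negative eigenvalues and all eigenvalue moduli in $[1/\kappa,1]$.

THEOREM 4.6. *For $0\le m\le N/2$,*

$$1+\operatorname{comp}(\mathcal I(N,m,\kappa),\varepsilon)\asymp\min\{N,\ \kappa L,\ \sqrt\kappa L+\sqrt{m\kappa L}\}.$$

*The upper bound is attained by MINRES.*

*Proof.* We begin with the upper bound. MINRES terminates within $N$ steps, and (5) applied to $K^2$ gives the bound $O(\kappa L)$. For an integer $2\le s\le\sqrt\kappa$, put $a=s^{-2}$ and

$$\varphi(x)=1-T_s\Big(\frac{1+a-2x}{1-a}\Big)\Big/\,T_s\Big(\frac{1+a}{1-a}\Big).$$

The denominator is $\cosh\big(s\log\frac{s+1}{s-1}\big)\ge\cosh2>3$. Thus $2/3\le\varphi\le4/3$ on $[a,1]$. On $(-\infty,a]$ the polynomial $\varphi$ is increasing and concave with $\varphi(0)=0$, so $\varphi(x)/x\ge2s^2/3$ there for $x\neq0$.

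It follows that $\varphi(K)^2$ is positive definite. It is the matrix in (2) with $\sigma=0$ and the polynomial weight $W=K^{-2}\varphi(K)^2$. All of its eigenvalues are at least $(2s^2/(3\kappa))^2$, and at most $m$ of them exceed $(4/3)^2$. Polynomial preconditioning (cf. [1]) has thus turned the troublesome negative eigenvalues into large outliers.

As in [2], each outlier $\lambda$ is removed by a factor $1-x/\lambda$, which has modulus at most one on $[0,(4/3)^2]$. By (5), there is a polynomial $p$ with $p(0)=1$ and

$$\deg p\le m+1+\kappa s^{-2}\log(2/\varepsilon)$$

such that $\|p(\varphi(K)^2)\|\le\varepsilon$. MINRES therefore needs $O(s(m+1)+\kappa L/s)$ steps. Let $s_*=\min\{\sqrt\kappa,\sqrt{\kappa L/(m+1)}\}$. If $s_*\ge2$, the choice $s=\lfloor s_*\rfloor$ gives $O(\sqrt\kappa L+\sqrt{m\kappa L})$. If $s_*<2$, then $\kappa L$ is already at most of this order.

For the lower bound, let $k_0$ be the complexity and put $D=28(k_0+1)$. By Lemma 2.1, tolerance $\varepsilon^7$ is reached with $k=13(k_0+1)$ products, and $2k+2\le D$.

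Consider a rule of degree $D$ with at most $N/8$ nodes, all of modulus in $[1/\kappa,1]$ and at most $m/4$ of them negative. Four copies of its nodes can be completed by eigenvalues $\pm1$ to a spectrum in $\mathcal I(N,m,\kappa)$. Restriction and Lemma 4.4 then give

$$\sum_l|\nu_l|^{1/2}\ge\tfrac13\varepsilon^{-7}>15e^L. \tag{12}$$

If $D>N/64$ there is nothing to prove, so assume that $D\le N/64$. Lemma 4.5(i), with $h=D$ and $a=1/\kappa$, combines with (12) to give

$$D\ge\sqrt\kappa L/3. \tag{13}$$

This settles the case $m<32$. For $m\ge32$, set $h=\min\{D,\lfloor m/8\rfloor\}\ge4$ and $s=\lceil D/h\rceil$. Then $D\le hs\le2D$, $4hs\le N/8$, and $2h\le m/4$.

If $4s^2\le\kappa$, Lemma 4.5(ii) and (12) give $L\le6hs^2/\kappa\le24D^2/(h\kappa)$. If $4s^2>\kappa$, then $D\ge h\sqrt\kappa/4$, and we multiply this inequality by (13). In either case,

$$D^2\ge h\kappa L/24 .$$

Since $h=D$ or $h\ge m/16$, we have $D\gtrsim\min\{\kappa L,\sqrt{m\kappa L}\}$. Together with (13), this completes the proof. □

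When the dimension is not the limiting term, up to about $L$ negative eigenvalues cost only a constant factor over the definite case. The full cost $\kappa L$ is incurred only when $m\gtrsim\kappa L$. For $m=0$, the theorem gives $\min\{N,\sqrt\kappa L\}$ in every dimension, with no logarithmic loss.

#### 4.3.2. Known block partition

Let $\mathcal S(n,m,\kappa)$ consist of those matrices in $\mathcal I(n+m,m,\kappa)$ that have the form (1) with $C$ positive semidefinite. As in [9], the block $A$ may be indefinite and $C$ may be singular.

THEOREM 4.7. *For $1\le m\le n$,*

$$1+\operatorname{comp}(\mathcal S(n,m,\kappa),\varepsilon)\asymp\min\{n+m,\ \kappa L,\ \sqrt\kappa L+m\}.$$

*Proof.* MINRES gives the first two upper bounds. For the third, use $m$ products to read $B$ and $C$, and form the constraint preconditioner [10, 13]

$$P=\begin{bmatrix}2I&B^T\\B&-C\end{bmatrix}=K+UU^T,\qquad U=\begin{bmatrix}(2I-A)^{1/2}\\0\end{bmatrix}.$$

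The matrix $U$ is used only in the analysis, and $\|U\|^2\le3$. Since $K$ is nonsingular, $C+\frac12BB^T$ is positive definite. Hence $P$ has the same inertia as $K$. The leading block of $P^{-1}$, namely $\frac12I-\frac14B^T(C+\frac12BB^T)^{-1}B$, is positive semidefinite.

Let $R=I-U^TP^{-1}U$. Computing the inertia of $\left[\begin{smallmatrix}P&U\\U^T&I\end{smallmatrix}\right]$ from its two Schur complements shows that $R$ is positive definite. Moreover, $R^{-1}=I+U^TK^{-1}U$. The eigenvalues of $R$ therefore lie in $J=[1/(1+3\kappa),1]$.

We have $KP^{-1}U=UR$ and $I-KP^{-1}=URU^TK^{-1}$. For a polynomial $p$ with $p(0)=1$, at most $1+\deg p$ further products give an iterate with residual

$$p(KP^{-1})(I-KP^{-1})d=U\,p(R)R\,U^TK^{-1}d .$$

Its norm is at most $3\kappa\|d\|\max_{x\in J}|xp(x)|$. Take $p$ to be $F_h$, with $h=\lceil\sqrt{3\kappa}\rceil$, times the Chebyshev residual polynomial for $J$ and tolerance $\varepsilon$. By (5) and (6), the relative residual is at most $\varepsilon$ and $\deg p\lesssim\sqrt\kappa L$.

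For the lower bound, first take $B=0$, $C=I$, and $A\in\mathcal I(n,0,\kappa)$. Theorem 4.6 gives a bound of order $\min\{n,\sqrt\kappa L\}$. Next take

$$A=0_m\oplus I_{n-m},\qquad B=[\,B_1\ \ 0\,],\qquad C=0,\qquad B_1\in\mathcal I(m,\lfloor m/2\rfloor,\kappa).$$

This matrix lies in $\mathcal S(n,m,\kappa)$. A product with it costs two products with $B_1$, and its last block row is a system with matrix $B_1$. Since $\sqrt{m\kappa L}\ge\min\{m,\kappa L\}$, Theorem 4.6 gives a bound of order $\min\{m,\kappa L\}$. The larger of the two lower bounds has the stated order. □

The ratio of (3) to (4) is $O(\kappa^{1/4})$, and it reaches this order when $m\asymp\sqrt\kappa L$ and $N\ge\kappa L$. In that regime, constraint preconditioning needs $O(\kappa^{1/2}L)$ products, whereas order $\kappa^{3/4}L$ are necessary if the partition is hidden by an orthogonal change of variables.

## 5. Conclusions

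We have shown that, for random eigenvectors, the behavior of a $k$-product algorithm is governed by polynomials of degree $2k$ in an omitted eigenvalue. Under the hypotheses of Theorem 4.1, the eigenvalue bound for MINRES therefore measures the difficulty of the problem itself to within about a factor of two. No reformulation, inner product, or preconditioner learned from products with $K$ can improve on it by more. For prescribed inertia we have found the complexity up to absolute constants, with and without a saddle-point partition.

Our factor-two theorem does not cover real matrices with prescribed odd multiplicities, because a single real coordinate contributes the square root in (10). We also do not know whether the logarithmic loss at coarse tolerances can be removed for every prescribed spectrum. Rounding errors and the cost of operations other than products with $K$ lie outside the model.

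## Appendix A. Proofs

*Proof of Lemma 4.5(i).* For $l=1,\dots,2h$, let

$$\theta_l=\frac{(2l-1)\pi}{4h},\qquad x_l=a+(1-a)\sin^2\frac{\theta_l}2,\qquad\xi=\frac{1+a}{1-a}.$$

The $x_l$ are the Chebyshev nodes of $[a,1]$, and $\sqrt{x_l}\ge\sin(\theta_l/2)\ge(2l-1)/(4h)$. Their Lagrange basis polynomials $q_l$ satisfy

$$|q_l(0)|=\frac{T_{2h}(\xi)\sin\theta_l}{2h(\xi-\cos\theta_l)}\le\frac{T_{2h}(\xi)}{2h}\cot\frac{\theta_l}2\le\frac{2T_{2h}(\xi)}{2l-1}.$$

If $\deg p\le h$, then $pF_h$ has degree at most $2h-1$ and is reproduced by interpolation. Thus the weights $\nu_l=q_l(0)F_h(x_l)$ define a rule of degree $h$. By (6), $|\nu_l|\le32\,T_{2h}(\xi)(2l-1)^{-3}$. Finally,

$$T_{2h}(\xi)^{1/2}\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^h\le e^{3h\sqrt a},\qquad\sqrt{32}\sum_{l\ge1}(2l-1)^{-3/2}<10 .\qquad\square$$

*Proof of Lemma 4.5(ii).* We pull the preceding rule back under a polynomial map, a device familiar from the theory of orthogonal polynomials [11]. Put $\theta=\pi/(2s)$ and

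$$\phi(x)=T_s\big(\cos\theta-(1+\cos\theta)x\big),\qquad q(x)=\frac{\phi(x)}{x\,\phi'(0)} .$$

The polynomial $\phi$ has a simple zero at the origin. Hence $q$ has degree $s-1$, equals one at the origin, and vanishes at the other zeros of $\phi$.

For a polynomial $f$, define

$$(\mathcal Tf)(y)=\sum_{\phi(x)=y}f(x),$$

where roots are counted with multiplicity. This is a symmetric function of the roots, so it is a polynomial in $y$. The roots are $O(|y|^{1/s})$ for large $|y|$, and therefore $\deg\mathcal Tf\le(\deg f)/s$.

If $\deg p\le hs$, then $\tilde p=\mathcal T(q^4p)$ has degree at most $h+4\le2h$, and $\tilde p(0)=p(0)$. Take the rule from part (i) with $a=(2s^2/\kappa)^2\le1/4$. Write its nodes as $y_l^2$, with $y_l>0$, and its weights as $\tilde\nu_l$. Applying it to the even part of $\tilde p$, regarded as a polynomial in $y^2$, gives

$$p(0)=\sum_{l=1}^{2h}\ \sum_{\phi(x)=\pm y_l}\tfrac12\tilde\nu_l\,q(x)^4\,p(x). \tag{14}$$

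Let $b=(1-\cos\theta)/(1+\cos\theta)\le1$. Since $0<y_l<1$, all $4hs$ nodes in (14) are real and lie in $[-b,1]$. On this interval $|\phi'|\le2s^2$, so each node satisfies $|x|\ge y_l/(2s^2)\ge1/\kappa$. On $[-b,0)$ the polynomial $\phi$ is positive and strictly monotone. Hence each $l$ contributes at most one negative node.

Finally, $\mathcal T(q^2)$ has degree at most one and equals one at the origin. It follows that $\sum_{\phi(x)=\pm y_l}q(x)^2=2$. The square roots of the absolute weights in (14) therefore sum to

$$\sqrt2\sum_l|\tilde\nu_l|^{1/2}\le15\,e^{6hs^2/\kappa}.\qquad\square$$
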